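\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\OPT}{OPT}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}

\title{A Short Proof for Caching with Explicit Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliáš, Kaplan, Mansour, and Moran studied online caching with a cache of size $k$ and $\ell$ candidate request sequences known in advance. Their caching theorem gives a deterministic algorithm with regret at most $k\log\ell$ when one candidate is correct. It also gives a randomized algorithm with expected regret at most $(5+6/k)\mu^\star+(2k+1)\ln\ell$ when the best candidate is wrong in $\mu^\star$ positions. We give a short proof of this theorem from first principles. A single counting identity controls the cost of correct predictions, wrong predictions, and changes of prediction. The proof uses no external result, not even the optimality of Belady's rule, and it improves the second bound to $4\mu^\star+2k\ln\ell$.
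\end{abstract}

\section{Introduction}

A learning-augmented online algorithm receives predictions about its input, and it should perform well when they are accurate \citep{LV21}. \citet{EKMM24} proposed to treat the production of these predictions as part of the problem. In their model the algorithm knows a class $\Hc$ of $\ell$ \emph{hypotheses} about the input. A \emph{predictor} watches the input and maintains a forecast based on $\Hc$, and a separate online algorithm acts on this forecast. The setting is called \emph{realizable} if some hypothesis is promised to be correct, and \emph{agnostic} if there is no such promise.

This paper concerns their leading result, the caching theorem \citep[Theorem~1]{EKMM24}. It bounds the \emph{regret}, i.e., the cost of the algorithm minus the offline optimum, by a quantity that does not depend on the length of the input. Their theorems on load balancing and scheduling are independent of it and are not treated here.

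The original proof has two layers. On the caching side, the algorithm follows an optimal offline solution for the predicted sequence. The analysis combines Belady's theorem, a prefix property of Belady's rule, an induction over the changes of prediction, and two conversions between solutions for the predicted and the real input. On the learning side, the predictor couples consecutive distributions of the Hedge algorithm by min-cost flows. The analysis imports a regret bound for Hedge and a bound on the total variation distance between these distributions.

We keep the split into a predictor and an algorithm, and simplify both. The algorithm evicts, at each fault, the page predicted to be needed last. We compare it directly with the optimum for the real input, using a potential of the kind introduced by \citet{BCKPV22}. The resulting identity, equation~\eqref{eq:identity}, replaces the whole first layer. The randomized predictor tosses a coin after each mistake to decide whether to draw a new hypothesis, as in \citet{GVW10}. The probability of a new draw can be computed exactly, and one telescoping sum replaces the second layer.

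\subsection{Performance bounds}

The shorter argument also gives better constants, see Figure~\ref{fig:summary}. The bounds hold for all $k\geq1$ and $\ell\geq 1$, and the algorithms do not need to know the error of the best hypothesis.

\begin{figure}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & realizable (deterministic) & agnostic (randomized)\\
\midrule
this paper & $k\log\ell$ & $4\mu^\star+2k\ln\ell$\\
\citet{EKMM24} & $k\log\ell$ & $(5+6/k)\mu^\star+(2k+1)\ln\ell$\\
\citet{EKS21} & -- & $O(\mu^\star+k+\sqrt{Tk\log\ell})$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for a cache of size $k$, $\ell$ hypotheses, and $T$ requests. The best hypothesis is wrong in $\mu^\star$ positions. Throughout, $\log$ is the binary logarithm.}
\label{fig:summary}
\end{figure}

\subsubsection*{Organization}
We state the theorem in Section~\ref{sec:results} and discuss the sources of our ideas in Section~\ref{sec:related}. Section~\ref{sec:realizable} analyzes the caching algorithm and settles the realizable setting. Section~\ref{sec:agnostic} settles the agnostic setting by changing only the predictor.

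\section{Main Results}
\label{sec:results}

A caching algorithm stores $k$ pages and serves requests $r_1,\dots,r_T$ one at a time. Each requested page has to be in the cache when it is served, and loading a page costs $1$.

\subsubsection*{The Learning Task: Switching or Tolerating a Mistake}
The predictor holds a guess $\pi_1,\dots,\pi_T$ of the input. When a request contradicts the guess, the predictor can \emph{switch} to another guess, or it can \emph{tolerate} the mistake and keep the old one. We show that a switch adds at most $k$ to the regret, including the mistake that caused it, and that a tolerated mistake adds at most $2$.

\paragraph{Hypotheses.}
A hypothesis is a sequence $h=(h_1,\dots,h_T)$ of pages. The error of the class $\Hc$ on the input $r$ is
\[ \mu^\star=\min_{h\in\Hc}|\{t\mid h_t\neq r_t\}|. \]

In the realizable setting, the predictor switches at every mistake, and a plurality vote limits the number of switches to $\log\ell$. In the agnostic setting, it switches at a mistake with probability $2/(k+2)$. This value makes the expected charges for switches and for tolerated mistakes equal, so it is again enough to count switches.

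\begin{theorem}[Caching]
\label{thm:main}
Consider a cache of size $k$, a class $\Hc$ of $\ell$ hypotheses, and an input $r$ whose optimal offline cost is $\OPT(r)$.
\begin{enumerate}
\item[(a)] Some deterministic online algorithm pays at most $\OPT(r)+k\log\ell$ whenever $r\in\Hc$.
\item[(b)] Some randomized online algorithm pays at most $\OPT(r)+4\mu^\star+2k\ln\ell$ in expectation, for every fixed $r$.
\end{enumerate}
\end{theorem}

Since $4\leq 5+6/k$ and $2k\leq 2k+1$, this implies Theorem~1 of \citet{EKMM24} with its stated constants.\footnote{In the arXiv version of March 2024, the regret is bounded by $4\mu+k\sigma$, where $\mu\leq(1+1/k)\mu^\star+k\ln\ell$ and $\sigma\leq(1/k+1/k^2)\mu$. Substituting these estimates gives $5k+1$ as the coefficient of $\ln\ell$, rather than $2k+1$. Theorem~\ref{thm:main} shows that the stated bound is nevertheless true.}

\section{Related Work}
\label{sec:related}

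The closest work is that of \citet{EKMM24}, which contains the only earlier proof of the theorem that we know of. We take from it the model, the plan of bounding the regret by the mistakes and switches of a predictor, and the predictor for the realizable setting, which is the halving algorithm \citep{Littlestone88}. Caching with several predictors was studied earlier by \citet{EKS21}. They proved regret $O(\mu^\star+k)$ for a single predictor and combined $\ell$ such algorithms by the method of \citet{BB00}, which introduces a dependence on $T$.

Our potential is adapted from the proof of the optimality of Belady's rule by \citet[Appendix~A]{BCKPV22}. They also treat erroneous predictions of next arrival times, and count as errors the requests that arrive while another page was expected earlier. One announced request that never arrives can cause arbitrarily many such errors, so this measure differs from the one needed here. Related potentials, based on matchings between the two caches, are used by \citet{Wei20} and \citet{SPDD27}, also for next-arrival predictions.

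Our randomized predictor is the Shrinking Dartboard algorithm of \citet{GVW10}, a version of randomized weighted majority \citep{LW94} that rarely changes its expert. The computation of its distribution in Lemma~\ref{lem:random} is also theirs. An earlier lazy algorithm in the same spirit is due to \citet{KV05}. Our contribution is Lemma~\ref{lem:cache}, where one identity prices both switches and mispredicted requests, and its combination with this predictor.

Evicting the page whose next request is furthest in the future is the classical offline rule of \citet{Belady66}. Its use with predicted requests is discussed by \citet{LV21} and \citet{Wei20}. The proofs below do not invoke any of these results.

\section{Caching in the Realizable Setting}
\label{sec:realizable}

Let $U$ be the set of pages, $r\in U^T$ the input, and $\Hc\subseteq U^T$ the hypothesis class. A \emph{cache} is a $k$-element subset of $U$. All algorithms, online or offline, start from the same cache $x_0$; an empty cache is represented by $k$ pages that are never requested. A \emph{solution} is a sequence of caches $x_1,\dots,x_T$ with $r_t\in x_t$ for every $t$. Its cost is $\sum_{t=1}^T d(x_{t-1},x_t)$, where $d(x,x')=|x'\setminus x|$, and $\OPT(r)$ is the least cost of a solution.

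\paragraph{Learning task.}
A predictor holds a sequence $\pi\in U^T$. In round $t$ it sees $r_t$, and then it may \emph{switch}, i.e., choose $\pi$ anew. The initial choice of $\pi$ is not a switch. Every later choice is one, even if it returns the same sequence. Round $t$ is a \emph{mistake} if $\pi_t\neq r_t$ at the start of the round, and the mistake is \emph{tolerated} if there is no switch in that round. We write $\sigma$ for the number of switches and $\nu$ for the number of tolerated mistakes.

\paragraph{Predictor.}
For a nonempty $A\subseteq\Hc$, the \emph{plurality sequence} of $A$ has at each position $u$ a page $p$ maximizing $|\{h\in A\mid h_u=p\}|$. Here and below, ties are broken by any fixed rule.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{plurality vote}
\label{pred:halving}
\DontPrintSemicolon
$A:=\Hc$ and $\pi:=$ the plurality sequence of $A$\;
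\For{$t=1,\dots,T$}{
  \If{$\pi_t\neq r_t$}{
    $A:=\{h\in A\mid h_t=r_t\}$\;
    switch to the plurality sequence of $A$\;
  }
}
\end{algorithm2e}

\begin{lemma}
\label{lem:halving}
If $r\in\Hc$, then Predictor~\ref{pred:halving} has $\nu=0$ and $\sigma\leq\log\ell$.
\end{lemma}
\begin{proof}
The predictor switches exactly at its mistakes. At a mistake in round $t$, the page $r_t$ has no more votes in $A$ than the different page $\pi_t$, so at most half of $A$ survives. Initially $|A|=\ell$, and $r$ never leaves $A$.
\end{proof}

\paragraph{Algorithm.}
Algorithm~\ref{alg:cache} works with any predictor, and we use it in both settings. It changes the cache only when the requested page is missing.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Algorithm}{Algorithm}{Algorithm}
\caption{evict the page predicted to be needed last}
\label{alg:cache}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
  show $r_t$ to the predictor and obtain the current $\pi$\;
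  \If{$r_t$ is not in the cache}{
    evict a cached page $p$ maximizing $\min\{u>t\mid \pi_u=p\}$, where $\min\emptyset=\infty$\;
    load $r_t$\;
  }
}
\end{algorithm2e}

\begin{lemma}
\label{lem:cache}
On every input $r$ and for every run of any predictor, Algorithm~\ref{alg:cache} pays at most
\[ \OPT(r)+k\sigma+2\nu. \]
\end{lemma}
\begin{proof}
Let $x_t$ be the caches of the algorithm and $y_t$ those of an optimal solution, with $y_0=x_0$. A \emph{$t$-window} is a set $\{\pi_{t+1},\dots,\pi_u\}$ with $t\leq u\leq T$, where $\pi$ is the prediction held after $t$ rounds. The choice $u=t$ gives the empty window. Define
\[ \Phi_t=\max_{t\text{-window }S}\bigl(|y_t\cap S|-|x_t\cap S|\bigr). \]
Then $\Phi_0=0$ and $\Phi_t\geq0$ for all $t$.

Fix a round $t\geq 1$. Let $S$ be the smallest $t$-window attaining $\Phi_t$, and let $S^+=S\cup\{r_t\}$. Both $x_t$ and $y_t$ contain $r_t$, so
\[ \Phi_t=|y_t\cap S^+|-|x_t\cap S^+|. \]
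No page of $S$ is evicted in round $t$. Indeed, if one were, the eviction rule would give $x_{t-1}\subseteq S$. Then $|x_t\cap S^+|=k$, hence $\Phi_t=0$, and so $S=\emptyset$ by minimality, a contradiction. Since the algorithm loads only $r_t$ and does not evict it, we get $|x_t\cap S^+|=|x_{t-1}\cap S^+|+d(x_{t-1},x_t)$. Therefore
\begin{equation}
\label{eq:identity}
d(x_{t-1},x_t)+\Phi_t=|y_t\cap S^+|-|x_{t-1}\cap S^+|.
\end{equation}

The right-hand side of \eqref{eq:identity} is always at most $k$. If there is no switch in round $t$, then $S\cup\{\pi_t\}$ is a $(t-1)$-window. In that case, two replacements turn the right-hand side into a number that is at most $\Phi_{t-1}$. First replace $y_t$ by $y_{t-1}$, which lowers it by at most $d(y_{t-1},y_t)$. Then replace $S^+$ by $S\cup\{\pi_t\}$. This changes nothing if $\pi_t=r_t$. Otherwise it affects only the pages $r_t$ and $\pi_t$, and each of them changes the value by at most $1$. Altogether,
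\[
d(x_{t-1},x_t)+\Phi_t\leq\Phi_{t-1}+d(y_{t-1},y_t)+
\begin{cases}
k&\text{if there is a switch in round $t$,}\\
2&\text{if round $t$ is a tolerated mistake,}\\
0&\text{otherwise.}
\end{cases}
\]
Summing over $t$ and using $\Phi_0=0\leq\Phi_T$ proves the lemma.
\end{proof}

Substituting Lemma~\ref{lem:halving} into Lemma~\ref{lem:cache} gives part~(a) of Theorem~\ref{thm:main}.

\begin{theorem}
If $r\in\Hc$, then Algorithm~\ref{alg:cache} with Predictor~\ref{pred:halving} pays at most $\OPT(r)+k\log\ell$.
\end{theorem}

\section{Caching in the Agnostic Setting}
\label{sec:agnostic}

Now let $r\in U^T$ be arbitrary. As usual, it is fixed before the random choices are made.

\paragraph{Predictor.}
Let $\beta=k/(k+2)$. For $h\in\Hc$ and $0\leq t\leq T$, define
\[ w_t(h)=\beta^{\,|\{s\leq t\,\mid\, h_s\neq r_s\}|}
\qquad\text{and}\qquad
W_t=\sum_{h\in\Hc}w_t(h). \]
These weights are not random, and they are known once $r_t$ is revealed.

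\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{occasional resampling}
\label{pred:random}
\DontPrintSemicolon
draw $\pi$ uniformly from $\Hc$\;
\For{$t=1,\dots,T$}{
  \If{$\pi_t\neq r_t$}{
    with probability $1-\beta$, switch to a fresh sample from the distribution $w_t/W_t$\;
  }
}
\end{algorithm2e}

\begin{lemma}
\label{lem:random}
Predictor~\ref{pred:random} satisfies $2\,\E[\nu]=k\,\E[\sigma]\leq 2\mu^\star+k\ln\ell$.
\end{lemma}
\begin{proof}
Given that a round is a mistake, the mistake is tolerated with probability $k/(k+2)$ and causes a switch with probability $2/(k+2)$. Summing over the rounds gives $2\,\E[\nu]=k\,\E[\sigma]$.

We show by induction that $\pi$ has distribution $w_t/W_t$ after $t$ rounds. This holds for $t=0$. If $\pi=h$ at the start of round $t$, then there is no switch with probability $w_t(h)/w_{t-1}(h)$. Hence
\[
\P(\text{no switch in round $t$ and }\pi=h)
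=\frac{w_{t-1}(h)}{W_{t-1}}\cdot\frac{w_t(h)}{w_{t-1}(h)}
=\frac{w_t(h)}{W_{t-1}}.
\]
So $\pi$ is distributed proportionally to $w_t$ when there is no switch. The same holds by definition when there is a switch, which completes the induction.

Summing the last display over $h$ shows that a switch occurs in round $t$ with probability $1-W_t/W_{t-1}$. We have $1-z\leq\ln(1/z)$ for $z>0$, as well as $W_0=\ell$ and $W_T\geq\beta^{\mu^\star}$. Thus
\[
\E[\sigma]=\sum_{t=1}^T\Bigl(1-\frac{W_t}{W_{t-1}}\Bigr)
\leq\ln\frac{W_0}{W_T}
\leq\ln\ell+\mu^\star\ln\Bigl(1+\frac2k\Bigr)
\leq\ln\ell+\frac{2\mu^\star}{k}.
\qedhere
\]
\end{proof}

\paragraph{Algorithm.}
We run Algorithm~\ref{alg:cache} unchanged. By Lemma~\ref{lem:cache}, its expected regret is at most $k\,\E[\sigma]+2\,\E[\nu]$. By Lemma~\ref{lem:random}, each of the two terms is at most $2\mu^\star+k\ln\ell$. This gives part~(b) of Theorem~\ref{thm:main}.

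\begin{theorem}
On every input $r$, Algorithm~\ref{alg:cache} with Predictor~\ref{pred:random} pays at most $\OPT(r)+4\mu^\star+2k\ln\ell$ in expectation.
\end{theorem}

\end{document}
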